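\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\Eb}{\overline{\mathcal E}}
\newcommand{\J}{\mathcal J}
\newcommand{\Sm}{\mathcal S}
\newcommand{\LL}{\mathscr L}
\newcommand{\M}{\mathbb M}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{\sc Hidden convexity of divergence-free Physics Informed Neural Networks for the periodic Euler equations}
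\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear equations the residual loss of Physics Informed Neural Networks is convex in the trial function, and their variational convergence theory relies on this. We consider the incompressible Euler equations on the torus in dimension $d\ge2$, for any datum of finite energy and any time interval. The trial velocities are exactly divergence free, the discrete spaces can approximate smooth fields, and the integrals in the loss are exact. The loss is quartic and in general not weakly lower semicontinuous. We prove that its $\Gamma$-limit is its \emph{convex envelope}, and we compute this envelope. Consequently, if a strictly convex regulariser which is continuous on $L^2(0,T;H^{-1})$ is added, the whole sequence of discrete minimisers converges in $C([0,T];H^{-1})$, whether or not the flow develops singularities. Minimisers over balls of a fixed radius in $L^2(0,T;H^{-1})$ have the same limit if their losses are bounded, and there is no duality gap. For smooth forcing, a smooth critical point is a global minimiser if and only if the solution of a scalar Riccati equation does not exceed one. The recovery sequences consist of a smooth flow and one small stack of thin layers which slides through it at high speed.
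\end{abstract}

\section{Introduction}

\subsection{Nonlinear PDEs and Neural Networks}

Physics Informed Neural Networks (PINNs), \cite{RPK}, approximate the solution of a PDE by minimising the $L^2$ norm of its residual over a set of neural networks. Gazoulis, Gkanis and Makridakis \cite{GGM} proposed to analyse them as a problem in the calculus of variations. Coercivity and compactness play the role of stability, and De Giorgi's $\liminf$ and $\limsup$ inequalities identify the limit of the minimisers. For linear elliptic and parabolic equations they obtain convergence under low regularity, also when a convex regularisation term is present.

Their $\liminf$ inequalities come from the convexity of the loss, and they point out that lower semicontinuity has to be secured separately for nonlinear equations. It is natural to ask what PINNs compute when it fails. Estimates for small residuals cannot answer this. As soon as the loss contains a regulariser or a misfit with measurements its minimum is typically positive, and the $\Gamma$-limit is needed at every level of the loss.

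We answer the question for the incompressible Euler equations, in the setting of Sections 1.2 and 1.3. Lower semicontinuity does fail, but its failure is so complete that convexity is restored in the limit. Our contributions are the following.

(i) We show that the $\Gamma$-limit of the discrete losses is the convex envelope of the continuous loss, and we give two formulas for it.

(ii) We deduce that suitably regularised PINNs converge to a unique limit, globally in time and for all data of finite energy, in particular in three dimensions.

(iii) We give a necessary and sufficient test for the global optimality of a smooth critical point of the non-convex loss.

\subsection{The model problem and its Machine Learning approximation}

Let $\T=\R^d/\mathbb Z^d$, $d\ge2$, and let $H$ be the space of divergence-free fields in $L^2(\T;\R^d)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T)$, and $P$ for the orthogonal projection onto $H$. Fix $T>0$, $u^0\in H$ and $f\in L^2(0,T;H)$, and consider
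\begin{equation}\label{euler}
\partial_tu+u\cdot\nabla u+\nabla p=f,\qquad \dv u=0,\qquad u(0)=u^0 .
\end{equation}
Let $\Sm$ be the space of smooth divergence-free fields on $[0,T]\times\T$. The loss of $v\in\Sm$ and a smooth pressure $q$ is
\[
\E(v,q)=\int_0^T\|\partial_tv+v\cdot\nabla v+\nabla q-f\|^2\dd t+\|v(0)-u^0\|^2 .
\]
Its minimum over $q$ is attained and equals
\begin{equation}\label{loss}
\E(v)=\int_0^T\|\LL v-f\|^2\dd t+\|v(0)-u^0\|^2,\qquad \LL v=P(\partial_tv+v\cdot\nabla v).
\end{equation}
We use the Hilbert spaces
\[
X=H\times L^2(0,T;H)\times H,\qquad Y=L^2(0,T;H^{-1}(\T;\R^d)).
\]
The components of $u\in X$ are written $u(0)$, $u(\cdot)$, $u(T)$, so that weakly continuous paths in $H$ are elements of $X$. Functionals on $Y$ act on the middle component. We set $\E=+\infty$ on $X\setminus\Sm$.

\subsection{Discrete spaces generated by Neural Networks}

For $\ell\in\mathbb N$ let $V_\ell$ be a set of pairs $(v,q)$ with $v\in\Sm$ and $q$ smooth. Our only assumption is that for every such pair $(v,q)$
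\begin{equation}\label{approx}
\text{there are }(v_\ell,q_\ell)\in V_\ell\text{ with }(v_\ell,q_\ell)\to(v,q)\text{ in }C^1([0,T]\times\T).
\end{equation}
For example, take $v=b(t)+\dv\Theta$ with $\Theta$ skew-symmetric. Let $b$ be a $\tanh$ network in $t$, and let $\Theta$ and $q$ be $\tanh$ networks with inputs $t,\cos2\pi x_j,\sin2\pi x_j$, all of width $\ell$. Then \eqref{approx} follows from the density of such networks in $C^2$ on compact sets, \cite{HSW}. The discrete loss is
\[
\E_\ell(v)=\inf\{\E(v,q):(v,q)\in V_\ell\},
\]
with $\inf\emptyset=+\infty$. Clearly $\E_\ell\ge\E$.

\section{Our results}

\subsubsection*{\it Energy stability.}
The losses $\E_\ell$ are energy stable in the sense of \cite{GGM}: a bound on the loss gives a bound in $L^\infty(0,T;H)$ and compactness in $C([0,T];H^{-1})$, Proposition \ref{stab}. This compactness is too weak to pass to the limit in the nonlinear term.

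\subsubsection*{\it The limit functional.}
For $z\in\Sm$, $a\in C^\infty[0,T]$ and $u\in X$ put
\begin{equation}\label{Q}
\begin{split}
Q_{z,a}(u)={}&\|u(0)-u^0\|^2+\Big[2\ip uz+a\|u\|^2\Big]_{t=0}^{t=T}\\
&-\int_0^T\Big(2\ip u{\partial_tz+u\cdot\nabla z}+a'\|u\|^2+2\ip f{z+au}+\|z+au\|^2\Big)\dd t .
\end{split}
\end{equation}
This is a quadratic function of $u$. Let $\mathcal A$ be the convex set of pairs $(z,a)$ with
\begin{equation}\label{LMI}
a(0)\le1,\qquad a(T)\ge0,\qquad (a'+a^2)I+\nabla z+\nabla z^{\mathsf T}\le0\quad\text{on }[0,T]\times\T,
\end{equation}
and define
\begin{equation}\label{Ebar}
\Eb(u)=\sup_{(z,a)\in\mathcal A}Q_{z,a}(u).
\end{equation}
Our main result, Theorem \ref{main}, states that $\E_\ell$ $\Gamma$-converges to $\Eb$ with respect to weak convergence in $X$, and that $\Eb$ is the convex envelope of $\E$. It also identifies $\Eb$ as the value of a control problem in which the flow exchanges energy with a single scalar reservoir.

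\subsubsection*{\it Convergence of the minimisers.}
Let $\J\ge0$ be convex and continuous on $Y$. Theorem \ref{conv} shows that the minimal values of $\E_\ell+\J$ converge to the value of a concave maximisation problem over $\mathcal A$. If $\J$ is strictly convex, the minimisers have a unique limit. If $\J$ is a multiple of the squared distance in $Y$ to an observed field, the excess loss bounds the squared distance to this limit, with a constant that depends neither on $T$ nor on the flow. The test for global optimality is Theorem \ref{riccati}.

Some restrictions should be kept in mind. The convergence is weak in space, and the limit may carry a Reynolds stress. Local minimisers are understood in function space, and nothing is claimed about local minima in the network parameters. We do not treat quadrature, boundaries, viscosity or a penalised divergence.

\subsubsection*{\it Previous works.}
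The variational framework is that of \cite{GGM}; see also \cite{LM}, which treats local minimisers, and the survey \cite{Mak}. Error bounds for PINNs applied to \eqref{euler}, as in \cite{MM}, assume a classical solution. For stationary conservation laws with transonic data, \cite{ETO} shows that minimising sequences of the $L^2$ residual converge to a function which is not a weak solution.

Weak limits of approximate solutions of \eqref{euler} were described by DiPerna and Majda \cite{DM}; see \cite{BDS,ELW} for the resulting notions of solution. By convex integration, \cite{DS}, every measure-valued solution is generated by weak solutions, \cite{SW}. This is the closest relaxation theorem that we know. It concerns rough exact solutions, and its smooth approximations have small residual only in negative norms, so it does not determine the relaxation of \eqref{loss}. The use of a multiplier subject to a pointwise matrix inequality is due to Brenier \cite{Br}, who applied it to the kinetic energy of weak solutions. What we add on this side is the scalar multiplier with its Riccati term and the proof that the resulting lower bounds for the loss are sharp. The steering of plane flows by forces which are small in $L^2$ was studied by Shnirelman \cite{Sh}.

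Our recovery sequences use several known devices. These are Nash's decomposition of positive matrices \cite{Na}, jets which carry a stress of rank one \cite{DaS,BCV}, a single concentrated block sweeping the torus \cite{BCK}, and temporal correctors \cite{CL}. We also use the fact, familiar from geometric optics \cite{LH}, that the pressure absorbs the normal component of a rapidly oscillating force. The new element is a jet which turns along prescribed material surfaces at no cost in $L^2$, and whose remaining cost matches the lower bound \eqref{Ebar} exactly.

\section{The $\Gamma$-limit}

\subsection{Stability}

\begin{proposition}[Stability/Equi-coercivity]\label{stab}
If $\E(v_n)\le C$, then $(v_n)$ is bounded in $C([0,T];H)$ and in $H^1(0,T;H^{-d-1})$. A subsequence converges in $C([0,T];H^{-1})$ and weakly in $X$.
\end{proposition}

\begin{proof}
Since $\frac{\mathrm d}{\mathrm dt}\|v\|^2=2\ip{\LL v}v$, we have $\|v(t)\|\le\|v(0)\|+\int_0^T\|\LL v\|\dd t$. The second bound follows from $\partial_tv=\LL v-P\dv(v\otimes v)$ and $L^1\subset H^{-d}$. The Arzel\`a--Ascoli theorem and interpolation give the compactness.
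\end{proof}

\subsection{$\liminf$ inequality}

For $v\in\Sm$ we have $\ip{v\cdot\nabla v}v=0$. Integration by parts in \eqref{Q} therefore gives
\begin{equation}\label{square}
\E(v)-Q_{z,a}(v)=\int_0^T\|\LL v-f-z-av\|^2\dd t\ge0 .
\end{equation}
The part of $Q_{z,a}(u)$ of degree two is
\begin{equation}\label{quad}
(1-a(0))\|u(0)\|^2+a(T)\|u(T)\|^2-\int_0^T\!\!\int_\T u\cdot\big((a'+a^2)I+\nabla z+\nabla z^{\mathsf T}\big)u\dd x\dd t .
\end{equation}
Hence for $(z,a)\in\mathcal A$ the functional $Q_{z,a}$ is convex and continuous on $X$. It follows that $\Eb$ is convex and weakly lower semicontinuous, with $0\le Q_{0,0}\le\Eb\le\E\le\E_\ell$. In particular
\begin{equation}\label{liminf}
\Eb(u)\le\liminf_{\ell\to\infty}\E(v_\ell)\le\liminf_{\ell\to\infty}\E_\ell(v_\ell)\qquad\text{if }v_\ell\rightharpoonup u\text{ in }X .
\end{equation}
We note that all inequalities in \eqref{LMI} are strict for
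\begin{equation}\label{slater}
z=0,\qquad a(t)=\frac1{2+2t}.
\end{equation}

\subsection{Relaxed flows}

\begin{definition}\label{rf}
A \emph{relaxed flow} consists of a weakly continuous velocity $u:[0,T]\to H$, a function $\lambda:[0,T]\to[0,\infty)$, a measurable family $R_t$ of positive semidefinite matrix measures on $\T$, and controls $g\in L^2(0,T;H)$, $h\in L^2(0,T)$. We require that $\tr R_t(\T)=\lambda(t)^2$ for a.e.\ $t$, that $e=\frac12(\|u\|^2+\lambda^2)$ is absolutely continuous on $[0,T]$, and that, with $F=f+g$,
\begin{equation}\label{relaxed}
\partial_tu+P\dv(u\otimes u+R)=F,\qquad e'=\ip Fu+h\lambda .
\end{equation}
Its \emph{cost} is
\[
\mathcal C=\int_0^T\big(\|g\|^2+h^2\big)\dd t+\|u(0)-u^0\|^2+\lambda(0)^2 .
\]
\end{definition}

Thus $\lambda^2/2$ is the kinetic energy which the weak limit does not show. It may be placed anywhere in $\T$ at any time, and only its total amount obeys an equation. Any $u\in\Sm$ and any smooth positive definite field $R$ determine a relaxed flow: $F$ is defined by the first equation in \eqref{relaxed}, and
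\begin{equation}\label{hsmooth}
\lambda^2=\int_\T\tr R\dd x,\qquad h=\lambda'+\frac1\lambda\int_\T R:\nabla u\dd x .
\end{equation}
We call such flows \emph{regular}.

\begin{lemma}\label{dual}
If $u\in X$ and $\Eb(u)<\infty$, then $u$ is the velocity of a relaxed flow of cost $\Eb(u)$.
\end{lemma}

\begin{proof}
The map $(z,a)\mapsto Q_{z,a}(u)$ is concave. The constraints \eqref{LMI} are convex with values in $\R^2\times C([0,T]\times\T;\R^{d\times d}_{\rm sym})$, and they hold strictly for \eqref{slater}. In this situation a finite constrained supremum equals the unconstrained supremum of the Lagrangian for some nonnegative multiplier, \cite[Section 8.3]{Lu}. The multiplier consists of numbers $\sigma_0,\sigma_T\ge0$ and a positive semidefinite matrix measure $\mathbf R$ on $[0,T]\times\T$. Let $\nu$ be the time marginal of $\tr\mathbf R$, and put $c_0=\|u(0)\|^2+\sigma_0$ and $c_T=\|u(T)\|^2+\sigma_T$. Then
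\[
\Eb(u)=\|u(0)-u^0\|^2+\sigma_0+\sup_{z,a}\Big\{2\Lambda(z,a)-\int_0^T\|z+au\|^2\dd t-\int a^2\dd\nu\Big\},
\]
where $\Lambda$ is the linear functional given by
\begin{align*}
\Lambda(z,0)&=\big[\ip uz\big]_0^T-\int_0^T\big(\ip u{\partial_tz+u\cdot\nabla z}+\ip fz\big)\dd t-\int\nabla z:\mathrm d\mathbf R,\\
2\Lambda(0,a)&=c_Ta(T)-c_0a(0)-\int a'\,\big(\|u\|^2\dd t+\mathrm d\nu\big)-2\int_0^Ta\ip fu\dd t .
\end{align*}
Since the supremum is finite, the Riesz theorem gives $g\in L^2(0,T;H)$ and $k\in L^2(\nu)$ such that
\[
\Lambda(z,a)=\int_0^T\ip g{z+au}\dd t+\int ak\dd\nu ,
\]
and such that the supremum equals $\int_0^T\|g\|^2\dd t+\int k^2\dd\nu$.

Take $z=0$. The measure $\|u\|^2\dd t+\nu$, extended by zero to $\R$, has the derivative
\[
c_0\delta_0-c_T\delta_T+2\ip{f+g}u\dd t+2k\nu,
\]
which is a finite measure. Hence it has a bounded density $2e$. Therefore $u\in L^\infty(0,T;H)$ and $\nu=\lambda^2\dd t$ with $\lambda^2=2e-\|u\|^2$. The same formula now shows that $e$ is absolutely continuous on $[0,T]$, that $2e(0)=c_0$, and that the second equation in \eqref{relaxed} holds with $h=k\lambda$. Moreover $\mathbf R=R_t\dd t$.

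Taking $a=0$ gives the first equation in \eqref{relaxed}, and shows that $u$ has a weakly continuous representative with end values $u(0)$ and $u(T)$. For this representative $2e\ge\|u\|^2$ at every time, which defines $\lambda$ everywhere, and $\lambda(0)^2=\sigma_0$. The cost is $\Eb(u)$.
\end{proof}

\begin{lemma}\label{moll}
Given a relaxed flow with velocity $u$ and cost $\mathcal C$, there are regular relaxed flows with velocities $u_n\rightharpoonup u$ in $X$ and costs satisfying $\limsup\mathcal C_n\le\mathcal C$.
\end{lemma}

\begin{proof}
For $0<\vartheta<1$ replace $(u,\lambda)(t)$ by $\vartheta(u,\lambda)(\vartheta t)$ and $(R,F,h)(t)$ by $\vartheta^2(R,F,h)(\vartheta t)$. The equations \eqref{relaxed} are preserved. As $\vartheta\to1$, the velocity converges weakly in $X$ and the cost converges. So we may assume that \eqref{relaxed} holds on an interval $[0,T']$ with $T'>T$.

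Let $\mathbb E$ denote the average of the translates $(t,x)\mapsto(t+\tau,x+y)$ of the flow with respect to a smooth probability density supported in $\{0<\tau<\varepsilon,\ |y|<\varepsilon\}$. Put
\[
\bar u=\mathbb Eu,\qquad \bar R=\mathbb ER+\mathbb E\,(u-\bar u)\otimes(u-\bar u)+\varepsilon I .
\]
This is a regular flow with $\bar F=\mathbb EF$, $\bar e=\mathbb Ee+d\varepsilon/2$ and $\bar\lambda^2=\mathbb E(\lambda^2+\|u-\bar u\|^2)+d\varepsilon$. Therefore
\[
\bar h\bar\lambda=\bar e'-\ip{\bar F}{\bar u}=\mathbb E\big(h\lambda+\ip{F-\bar F}{u-\bar u}\big),
\]
and the Cauchy--Schwarz inequality gives $\bar h^2\le\mathbb E(h^2+\|F-\bar F\|^2)$. Translations are continuous in $L^2$, so $\bar F\to F$ in $L^2(0,T;H)$ and $\limsup\int_0^T\bar h^2\le\int_0^Th^2$ as $\varepsilon\to0$. Finally $\bar u(t)\rightharpoonup u(t)$ for every $t$, and the initial part of the cost, $2\bar e(0)-2\ip{\bar u(0)}{u^0}+\|u^0\|^2$, converges.
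\end{proof}

\subsection{$\limsup$ inequality}

The main step is the next result, which is proved in Section 4.

\begin{proposition}\label{key}
Given a regular relaxed flow with velocity $\bar u$ and cost $\mathcal C$, there are $v_n\in\Sm$ with $v_n\rightharpoonup\bar u$ in $X$ and $\limsup\E(v_n)\le\mathcal C$.
\end{proposition}

\begin{theorem}[The $\Gamma$-limit is the convex envelope]\label{main}
Let $d\ge2$, $T>0$, $u^0\in H$, $f\in L^2(0,T;H)$, and assume \eqref{approx}.

{\rm(a)} The inequality \eqref{liminf} holds, and for every $u\in X$ there are $v_\ell\rightharpoonup u$ with $\E_\ell(v_\ell)\to\Eb(u)$. If $\Eb(u)<\infty$, then also $v_\ell\to u$ in $C([0,T];H^{-1})$.

{\rm(b)} $\Eb$ is the largest weakly lower semicontinuous minorant of $\E$ on $X$. It is also the largest convex lower semicontinuous minorant.

{\rm(c)} $\Eb(u)$ is the least cost of a relaxed flow with velocity $u$, and is $+\infty$ if there is none.
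\end{theorem}

\begin{proof}
Consider a relaxed flow with velocity $u$ and cost $\mathcal C$. By Lemma \ref{moll} and Proposition \ref{key} there are $v_n\in\Sm$ with $v_n\rightharpoonup u$ and $\limsup\E(v_n)\le\mathcal C$. The diagonal argument is legitimate because the sequences involved are bounded in $X$, by Proposition \ref{stab}, and weak convergence is metrisable on bounded sets. Apply \eqref{approx} to $v_n$ and its optimal pressure. Since $\E(v,q)$ is continuous in $C^1$, another diagonal argument gives $v_\ell\rightharpoonup u$ with $\limsup\E_\ell(v_\ell)\le\mathcal C$.

By \eqref{liminf}, $\Eb(u)\le\mathcal C$. Together with Lemma \ref{dual} and Proposition \ref{stab} this proves (c), and (a) when $\Eb(u)<\infty$. Otherwise the constant sequence will do. Any weakly lower semicontinuous minorant of $\E$ is at most $\Eb$, by (a). Since $\Eb$ is convex, and convex lower semicontinuous functionals are weakly lower semicontinuous, (b) follows.
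\end{proof}

\section{Recovery sequences}

A force normal to a family of thin layers is almost a gradient once its mean is removed, and the loss does not see gradients. Thin layers can therefore slide along curved material surfaces without paying for the turns. We use one small stack of layers of mass $N^{-2}$ and speed about $N\lambda(t)$, where $N\to\infty$. Its energy is about $\lambda^2/2$. We choose its path so that its reaction on the surrounding fluid averages to $-\dv R$. The only other force which the loss sees is the one along the path, and this will be $h$.

In this section the subscripts $t,1,\dots,d$ on functions denote derivatives with respect to $t,\xi_1,\dots,\xi_d$. We write $\xi'=(\xi_2,\dots,\xi_d)$, $\e_j$ for the coordinate vectors, and $(\nabla u)_{jk}=\partial_ku^j$.

\subsection{Thin layers}

Let $u\in\Sm$, $s\in C^\infty[0,T]$, $r>0$ and
\[
\mathcal U=\{(t,\xi)\in[0,T]\times\R^d:\ |\xi-s(t)\e_1|\le r\}.
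\]
Let $Z:\mathcal U\to\T$ be smooth with $Z_t=u(t,Z)$, and assume that each $Z(t,\cdot)$ is an embedding with Jacobian $J>0$. Then $J_t=0$. Let $\Pi$ be the orthogonal projection onto the span of the $Z_j$, $j\ne2$. Let $m(t,\xi)=m^0(\xi-s(t)\e_1)$, where $m^0\ge0$ is smooth with support in $\{|\xi|<r\}$, and assume that $\theta=m/J\le1/2$. For a function $c(t,\xi)$ put
\begin{equation}\label{acc}
A[c]=(\partial_t+c\,\partial_1)^2Z=Z_{tt}+2cZ_{t1}+c^2Z_{11}+(c_t+cc_1)Z_1 .
\end{equation}
The accelerations of the fast layers and of the back flow between them are
\[
A^{\rm f}=A[\dot s],\qquad A^{\rm b}=A\big[-\dot s\,\theta/(1-\theta)\big].
\]
Both pairs $(n,c)=(m,\dot s)$ and $(n,c)=(J-m,-\dot s\theta/(1-\theta))$ satisfy $n_t+(nc)_1=0$, and hence $nA[c]=(n(Z_t+cZ_1))_t+(nc(Z_t+cZ_1))_1$. The two fluxes $nc$ cancel, so addition gives
\begin{equation}\label{Bt}
\theta A^{\rm f}+(1-\theta)A^{\rm b}=Z_{tt}+\widetilde B,\qquad \widetilde B=\frac1J\,\partial_1\Big(\frac{m\dot s^2}{1-\theta}Z_1\Big).
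\end{equation}
Functions which vanish near $|\xi-s\e_1|=r$ are regarded, through $Z$ and extension by zero, as functions on $[0,T]\times\T$.

\begin{lemma}\label{layers}
For every $\eta>0$ there is $v\in\Sm$ such that, for all $t\in[0,T]$,
\[
\|v-u\|_{L^1(\T)}\le2|\dot s|\int m|Z_1|\dd\xi+\eta,\qquad
\|v\|^2\le\|u\|^2+\int\frac{m\dot s^2}{1-\theta}|Z_1|^2\dd\xi+\eta,
\]
and
\[
\int_0^T\|\LL v-f\|^2\dd t\le\int_0^T\Big(\|\LL u+P\widetilde B-f\|^2+\int m\,|\Pi(A^{\rm f}-A^{\rm b})|^2\dd\xi\Big)\dd t+\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the field.} Let $\phi\ge0$ be smooth and $1$-periodic with mean one, vanishing on $[\varepsilon,1]$. Let $K$ be periodic with $K'=\phi-1$. For a parameter $\psi\in\R$ put
\[
w=1+\theta K'(\psi)\ge1-\theta\ge\tfrac12,\qquad c=\dot s\,(1-w^{-1}).
\]
For $\varkappa>0$ define $\psi(t,\xi)$ by $\psi+\theta K(\psi)=\xi_2/\varkappa$, so that
\[
\psi_t=-\theta_tK/w,\qquad\psi_1=-\theta_1K/w,\qquad\psi_2=(\varkappa^{-1}-\theta_2K)/w .
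\]
With the stream function $\Psi=\varkappa\dot s\,mK(\psi(t,\xi))$, set
\[
v=u+J^{-1}(\Psi_2Z_1-\Psi_1Z_2).
\]
This field is smooth and divergence free. In the coordinates $\xi$ its material derivative is $D=\partial_t+J^{-1}(\Psi_2\partial_1-\Psi_1\partial_2)$. Both $J^{-1}\Psi_2-c$ and $J^{-1}\Psi_1$ equal $\varkappa$ times a fixed smooth function of $(t,\xi,\psi)$, periodic in $\psi$. Since $J\theta_t=-\dot s\,m_1$,
\[
D\psi=\psi_t+\varkappa\dot sKJ^{-1}(m_2\psi_1-m_1\psi_2)=-\frac K{Jw}\,(J\theta_t+\dot s\,m_1)+O(\varkappa)=O(\varkappa).
\]
Consequently
\[
v=Z_t+cZ_1+O(\varkappa),\qquad Dv=A[c]+O(\varkappa),
\]
where $A[c]$ is computed with $\psi$ frozen and is then evaluated at $\psi(t,\xi)$.

\emph{Step 2: $\varkappa\to0$.} The leading terms are $1$-periodic in $\zeta=\xi_2/\varkappa$, and $\mathrm d\zeta=w\dd\psi$. We have
\[
\int_0^1cw\dd\psi=0,\qquad\int_0^1|c|w\dd\psi\le2|\dot s|\theta,\qquad
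\int_0^1c^2w\dd\psi=\dot s^2\int_0^1(w^{-1}-1)\dd\psi\le\frac{\dot s^2\theta}{1-\theta}.
\]
This gives the first two assertions for small $\varkappa$.

Let $\bar A=\int_0^1A[c]\,w\dd\psi$. The field $(I-\Pi)(A[c]-\bar A)$ is parallel to $\nabla_x\xi_2$ and has mean zero in $\zeta$. It thus equals $(\partial_\zeta\pi)\nabla_x\xi_2$, where $\pi(t,\xi,\zeta)$ is smooth, periodic in $\zeta$ and zero outside the support of $m$. At $\zeta=\xi_2/\varkappa$ this is $\nabla_x(\varkappa\pi)+O(\varkappa)$. Hence, in $L^2$,
\[
\LL v=\LL u+P(\bar A-Z_{tt})+P\,\Pi(A[c]-\bar A)+O(\varkappa).
\]
The third term tends weakly to zero. The mean minimises the mean square deviation, so the upper limit of $\int_0^T\|\LL v-f\|^2\dd t$ is at most
\begin{equation}\label{twoscale}
\int_0^T\|\LL u+P(\bar A-Z_{tt})-f\|^2\dd t+\int_{\mathcal U}\int_0^1|\Pi(A[c]-A^{\rm b})|^2\,w\dd\psi\;J\dd\xi\dd t .
\end{equation}

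\emph{Step 3: $\varepsilon\to0$.} For $\psi\in[\varepsilon,1]$ we have $A[c]=A^{\rm b}$, and $\int_0^\varepsilon w\dd\psi=\theta+\varepsilon(1-\theta)$. In view of \eqref{Bt} and \eqref{twoscale} it remains to show that
\begin{equation}\label{window}
\int_{\mathcal U}\int_0^\varepsilon|A[c]-A^{\rm f}|^2\,w\dd\psi\dd\xi\dd t\to0 .
\end{equation}
From $\theta_t+\dot s\theta_1=-\dot s\theta J_1/J$ and $\theta K'=w-1$ we obtain
\[
c_t+cc_1=\ddot s\,(1-w^{-1})-\dot s^2\,\frac{(w-1)J_1}{w^2J}-\dot s^2\,\frac{K'\theta_1}{w^3}.
\]
Thus $|A[c]-A^{\rm f}|\le C(w^{-1}+|K'\theta_1|w^{-3})$, with $C$ independent of $\varepsilon$. As $\theta$ is smooth, nonnegative and compactly supported in $\xi$, we have $\theta_1^2\le C\theta$. Where $\theta=0$, the inner integral in \eqref{window} is therefore at most $C\varepsilon$. Elsewhere we use $\theta|K'|\le w$ to bound the integrand by $C(1+\phi/w)$. Since $w\ge\frac12+\theta\phi$, the inner integral is at most $C\varepsilon+C\min(1,\varepsilon/\theta)$. Dominated convergence proves \eqref{window}.
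\end{proof}

\subsection{The track}

Fix the regular flow $(\bar u,R)$ of Proposition \ref{key}. Extend it smoothly to a compact interval $\mathcal I$ containing $[0,T]$ in its interior, keeping $\dv\bar u=0$ and $R>0$, and define $\lambda,h$ there by \eqref{hsmooth}. Near any positive definite matrix, all symmetric matrices are combinations of fixed matrices $\omega\otimes\omega$, with positive coefficients depending linearly on the matrix. A partition of unity gives a finite sum
\[
R=\sum_i\beta^i(t,x)\,\omega^i\otimes\omega^i,\qquad|\omega^i|=1,\qquad\beta^i\ge0\text{ smooth}.
\]
Choose rotations $O^i$ which fix $\e_1$ and such that $(O^i)^{-1}\omega^i$ lies in the plane of $\e_1,\e_2$.

Fix $\delta>0$. For each $i$ we need a smooth closed curve $\Gamma$ in this plane, of some length $L^i$, with the following properties:
\begin{itemize}
\item $\Gamma'=(\cos\alpha,\sin\alpha)$, where the real function $\alpha$ is $L^i$-periodic;
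\item $\Gamma(0)=0$, $\alpha=0$ near $0$, and $|\Gamma|\le\delta$;
\item the mean of $O^i\Gamma'\otimes O^i\Gamma'$ is within $\delta$ of $\omega^i\otimes\omega^i$.
\end{itemize}
To obtain it, take a closed immersed curve with three straight pieces in the directions $\e_1$ and $\pm(O^i)^{-1}\omega^i$. Add curls to make its rotation number zero. Lengthen the last two pieces by the same large amount, and then shrink the whole curve.

For $|\xi'|\le r_0$, with $r_0$ small depending on $\delta$, define
\[
G^i(\xi)=O^i\big(\Gamma(\sigma)+\xi_2\Gamma'(\sigma)^\perp,\ \xi_3,\dots,\xi_d\big),\qquad\text{where }\sigma-\xi_2\alpha(\sigma)=\xi_1 ,
\]
and $\Gamma'^\perp=(-\sin\alpha,\cos\alpha)$. This map is $L^i$-periodic in $\xi_1$ and equals $O^i\xi$ for small $|\xi_1|$. Differentiation gives $G^i_1=O^i\Gamma'(\sigma)$ and $G^i_2=O^i(\Gamma'^\perp+\alpha\Gamma')(\sigma)$. Hence
\begin{equation}\label{loop}
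\det DG^i=1,\qquad G^i_j\cdot G^i_k=\delta_{jk},\qquad G^i_{11}\cdot G^i_j=0\qquad(j,k\ne2).
\end{equation}

Let $\mathcal K$ be the compact set of triples $(i,y,\sigma)$ with $y\in\T$ and $\sigma\in\R/L^i\mathbb Z$. Such a triple describes the position $\sigma$ on the loop $y+G^i$. Since $\sum_i\int_\T\beta^i=\lambda^2$, the formula
\[
\M_t[\varphi]=\frac1{\lambda(t)^2}\sum_i\int_\T\frac1{L^i}\int_0^{L^i}\varphi(i,y,\sigma)\dd\sigma\;\beta^i(t,y)\dd y
\]
defines a probability measure on $\mathcal K$. Put $S(t)=\int_0^t\lambda$. We now join translated loops into one long track, which may cross itself.

\begin{lemma}\label{track}
Along a sequence $N\to\infty$ there are smooth maps $G:\R\times\{|\xi'|\le r_0\}\to\T$ and measurable maps $\mathsf k:\R\to\mathcal K$ with the following properties.

{\rm(a)} The derivatives of $G$ of each order are bounded independently of $N$. Moreover $\det DG\to1$ in $C^1$ and, uniformly,
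\[
G_j\cdot G_k=\delta_{jk}+o(1),\qquad G_{11}\cdot G_j=o(1/N)\qquad(j,k\ne2).
\]

{\rm(b)} For $s\in NS(\mathcal I)$ outside a set of measure $o(N)$ we have $G(s\e_1+\xi)=y+G^i(\sigma\e_1+\xi)$ for $|\xi|\le r_0$, where $(i,y,\sigma)=\mathsf k(s)$.

{\rm(c)} For $\varphi\in C(\mathcal I\times\mathcal K)$, uniformly in $t\in\mathcal I$,
\[
\int_0^t\varphi\big(\tau,\mathsf k(NS(\tau))\big)\dd\tau\to\int_0^t\M_\tau[\varphi(\tau,\cdot)]\dd\tau .
\]
\end{lemma}

\begin{proof}
Divide $\mathcal I$ into $n$ equal intervals and $\T$ into cubes of side $1/n$. Divide each interval further among the pairs $(i,y)$, with $y$ the centre of a cube, in proportion to the integral of $\beta^i$ over that cube at the left end of the interval. For each resulting step $[t_-,t_+]$ of positive length, let $G$ follow $y+G^i$ for a whole number of laps, of total length within $L^i$ of $N(S(t_+)-S(t_-))$. The first and the last loop are continued indefinitely. The map $\mathsf k$ records the current loop and position, and is arbitrary between loops.

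Suppose that the laps of $(i,y)$ end at $\xi_1=s_0$ and the next pair is $(\hat\imath,\hat y)$. Let $n_*=\lfloor N^{3/4}\rfloor$, and insert on $[s_0,s_0+n_*]$ the piece
\[
G(\xi)=y(\tau)+(\xi_1-s_0)\e_1+O(\tau)(0,\xi'),\qquad\tau=(\xi_1-s_0)/n_* .
\]
Here $y(\tau)$ joins $y$ to $\hat y$, and $O(\tau)$ joins $O^i$ to $O^{\hat\imath}$ in the connected group of rotations fixing $\e_1$. Both paths are constant near their ends and have bounded derivatives. Since $n_*\e_1\in\mathbb Z^d$, the pieces fit together smoothly on $\T$. On the inserted pieces $DG=O(\tau)+O(1/n_*)$, $D^2G=O(1/n_*)$ and $G_{11}=O(n_*^{-2})$. With \eqref{loop} this gives (a).

Start the first step at $\xi_1=NS(\min\mathcal I)$. For fixed $n$ and $N\to\infty$, the inserted pieces and the shifts of the steps have length $O(N^{3/4})$, and $\sigma$ equidistributes during each step. As $n\to\infty$ the resulting Riemann sums converge to the right-hand side of (c). Taking $N=N(n)$ large enough proves (b) and (c).
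\end{proof}

\subsection{The speed and the surrounding flow}

Let $\rho(\xi)=r^{-d}\chi(\xi/r)$, where $\chi\ge0$ is a fixed smooth function of integral one, supported in the open unit ball. If $r$ is small, depending only on $\delta$, then $G^i$ and $G$ are embeddings on every ball $|\xi-s\e_1|\le r$.

\emph{From now on $o(\cdot)$ refers to $N\to\infty$ with $\delta$ and $r$ fixed. Constants in $O(\cdot)$ may depend on $\delta$ but not on $r$, provided that $N$ is large in terms of $r$. Constants in $O_r(\cdot)$ may also depend on $r$. The constant $C_0$ depends only on $(\bar u,R)$.}

With $\gamma^i(\sigma)=G^i(\sigma\e_1)$, put
\begin{equation}\label{hd}
h^\delta(t)=\lambda'+\lambda\,\M_t\big[(\gamma^i)'\cdot\nabla\bar u(t,y+\gamma^i)\,(\gamma^i)'\big].
\end{equation}
By \eqref{hsmooth} and the choice of the loops, $|h^\delta-h|\le C_0\delta$. Let $\gamma(s)=G(s\e_1)$, define $\bar t(s)$ by $s=NS(\bar t)$, and prescribe the speed at the position $s\in NS(\mathcal I)$ by
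\[
U(s)=N\lambda(0)+\int_0^s\Big(\gamma''\cdot\bar u(\bar t,\gamma)+\frac{h^\delta(\bar t)}{\lambda(\bar t)}\Big)\dd s' .
\]
Integrating by parts and using Lemma \ref{track} and \eqref{hd}, we get, uniformly on $\mathcal I$,
\[
\frac{U(NS(t))}N=\lambda(0)+\int_0^t\big(h^\delta-\lambda\,\gamma'\cdot\nabla\bar u\,\gamma'\big)\dd\tau+O(1/N)\to\lambda(t).
\]
In particular $U$ is comparable to $N$. Let $\mathfrak t(s)=\int_0^sU^{-1}$, and let $s(t)$ be its inverse. For large $N$ it is defined on a fixed neighbourhood of $[0,T]$, where $\bar t(s(t))\to t$ in $C^1$. Since $\dot s=U(s)$ and $U'=O(1)$,
\begin{equation}\label{speed}
\dot s=N\lambda+o(N),\qquad\ddot s=\dot s\,\gamma''(s)\cdot\bar u(t,\gamma(s))+Nh^\delta+o(N),\qquad\mathfrak t''=O(N^{-2}).
\end{equation}

Define a field $B(t,\cdot)$, supported in the image of the ball $|\xi-s(t)\e_1|\le r$, by
\[
B(t,G(\xi))=\lambda(t)^2\,\partial_1\big(\rho(\xi-s(t)\e_1)\,G_1(\xi)\big).
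\]
It is smooth, and its spatial derivatives of each order are $O_r(1)$. On a loop $\det DG=1$, so there $B$ is the divergence of the field whose value at $G(\xi)$ is $\lambda^2\rho\,G_1\otimes G_1$. Lemma \ref{track}(b),(c), with the substitution $\tau=\bar t(s(t))$, gives $\int_0^t(B-\dv\widetilde R)\dd t'\to0$, where
\[
\widetilde R(t,x)=\sum_i\frac1{L^i}\int_0^{L^i}\!\!\int\rho(\xi-\sigma\e_1)\,\beta^i\big(t,x-G^i(\xi)\big)\,G^i_1\otimes G^i_1\dd\xi\dd\sigma .
\]
By the bounds on $B$, this convergence is uniform in $t$ and holds in every $C^k(\T)$. Differentiating under the integral, we also have $|\dv(\widetilde R-R)|\le C_0\delta+O(r)$. The surrounding flow is
\[
u=\bar u-\int_0^tP\big(B-\dv\widetilde R\big)\dd t' .
\]
Thus $u-\bar u=o(1)$ and $\partial_tu=O_r(1)$ in every $C^k(\T)$, uniformly in $t$. By \eqref{relaxed},
\begin{equation}\label{mean}
\|\LL u+PB-F\|\le C_0\delta+O(r)+o(1)\qquad\text{on }[0,T].
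\end{equation}

\subsection{Proof of Proposition \ref{key}}

Let $\Phi(t;t_0,x)$ be the flow of $u$. On $\mathcal U$ define
\[
Z(t,\xi)=\Phi\big(t;\mathfrak t(\xi_1),G(\xi)\big).
\]
So the track moves with the fluid, and each of its cross sections is in the position $G$ at the moment when the centre of the stack passes through it. Clearly $Z_t=u(t,Z)$. On $\mathcal U$ we have $t-\mathfrak t(\xi_1)=O(r/N)$ and $\dot s(t)\,\mathfrak t'(\xi_1)=1+O(1/N)$.

\emph{Step 1: the derivatives of $Z$.} Below, $u$ and its derivatives are evaluated at $(\mathfrak t(\xi_1),G(\xi))$. Let $M=D_x\Phi(t;\mathfrak t,G)$ and $W=G_1-\mathfrak t'u$. From $\partial_{t_0}\Phi=-D_x\Phi\,u$ we obtain
\[
Z_1=MW,\qquad Z_j=MG_j\quad(j\ge2),\qquad J=\det(W,G_2,\dots,G_d).
\]
Both $M-I$ and $D_x^2\Phi$ are $O(r/N)$. Furthermore
\[
M_1=-\mathfrak t'\nabla u+O(r/N)+o(1/N),\qquad W_1=G_{11}-\mathfrak t'\nabla u\,G_1+o(1/N).
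\]
Therefore
\begin{equation}\label{Zexp}
\begin{gathered}
Z_1=G_1-\mathfrak t'u+O(r/N),\qquad Z_j=G_j+O(r/N)\quad(j\ge2),\\
Z_{11}=G_{11}-2\mathfrak t'\nabla u\,G_1+O(r/N)+o(1/N),\qquad Z_{t1}=\nabla u\,G_1+o(1),\qquad Z_{tt}=O_r(1).
\end{gathered}
\end{equation}
Also $Z-G$, $J-1$ and $J_1$ are $o(1)$. For large $N$, each $Z(t,\cdot)$ is thus an embedding.

\emph{Step 2: the tangential acceleration.} Insert \eqref{Zexp} in \eqref{acc} with $c=\dot s$. The two terms containing $\nabla u\,G_1$ cancel, and
\[
A^{\rm f}=\dot s^2G_{11}+\ddot s\,G_1+O(rN)+o(N).
\]
By Lemma \ref{track}(a) and \eqref{Zexp}, $A^{\rm f}\cdot Z_j=O(rN)+o(N)$ for $j\ge3$, while
\[
A^{\rm f}\cdot Z_1=\ddot s-\dot s\,G_{11}\cdot u+O(rN)+o(N)=Nh^\delta+O(rN)+o(N).
\]
The last equality follows from \eqref{speed}, because $G_{11}\cdot u=\gamma''(s)\cdot\bar u(t,\gamma(s))+O(r)+o(1)$. The vectors $Z_j$, $j\ne2$, are orthonormal up to $o(1)$. Hence
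\begin{equation}\label{tang}
N^{-1}|\Pi A^{\rm f}|\le|h^\delta|+O(r)+o(1).
\end{equation}

\emph{Step 3: conclusion.} Apply Lemma \ref{layers} with $m^0=N^{-2}\rho$ and $\eta=1/N$. Then $\theta$ and $\theta_1$ are $O_r(N^{-2})$ and $\theta_t=O_r(1/N)$, so $A^{\rm b}=O_r(1)$. By \eqref{Bt}, \eqref{speed} and Step 1, the expressions of $\widetilde B$ and $B$ in the variable $\xi$ differ by $o(1)$. They are transferred to $\T$ by embeddings which are $o(1)$ apart in $C^1$, and $\nabla B=O_r(1)$. Thus $\|\widetilde B-B\|=o(1)$. Using \eqref{mean}, \eqref{tang} and $\int m\dd\xi=N^{-2}$, we obtain $v\in\Sm$ with
\[
\sup_t\|v-\bar u\|_{L^1(\T)}=o(1),\qquad\|v(0)\|^2\le\|\bar u(0)\|^2+\lambda(0)^2+o(1),
\]
\[
\int_0^T\|\LL v-f\|^2\dd t\le\int_0^T\Big((\|g\|+\epsilon)^2+(|h|+\epsilon)^2\Big)\dd t+o(1),\qquad\epsilon=C_0\delta+O(r).
\]
Choose $\delta$ small, then $r$ small, then $N$ large. This yields a sequence $v_n$ of bounded loss. By Proposition \ref{stab} and the convergence in $L^1$, $v_n\rightharpoonup\bar u$ in $X$. In particular $\ip{v_n(0)}{u^0}\to\ip{\bar u(0)}{u^0}$, and so $\limsup\E(v_n)\le\mathcal C$. \qed

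\section{Regularised functionals}

Throughout this section $\J:Y\to[0,\infty)$ is convex and continuous. It may contain a regularisation term and a misfit with measurements.

\subsection{Convergence of the minimisers}

Discrete minimisers need not exist, so we work with approximate ones. We call $(v_\ell)$ a sequence of \emph{approximate local minimisers} if $\E_\ell(v_\ell)$ is bounded and, for some $\varrho\in(0,\infty]$ independent of $\ell$,
\begin{equation}\label{locmin}
(\E_\ell+\J)(v_\ell)\le\inf\big\{(\E_\ell+\J)(w):\ \|w-v_\ell\|_Y<\varrho\big\}+o(1).
\end{equation}
Global minimisers, exact or approximate, are included.

\begin{theorem}[Convergence]\label{conv}
Under the assumptions of Theorem \ref{main}, $\Eb+\J$ attains its minimum $m_*$ on $X$, and the following hold.

{\rm(a)} Approximate local minimisers satisfy $(\E_\ell+\J)(v_\ell)\to m_*$. They form a precompact sequence in $C([0,T];H^{-1})$, and its limit points minimise $\Eb+\J$. If $\J$ is strictly convex, the minimiser is unique and the whole sequence converges to it.

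{\rm(b)} There is no duality gap:
\[
m_*=\inf_{v\in\Sm}(\E+\J)(v)=\sup_{(z,a)\in\mathcal A}\ \inf_{u\in X}\,(Q_{z,a}+\J)(u).
\]

{\rm(c)} Let $\J(v)=\kappa\|v-y\|_Y^2$ with $\kappa>0$ and $y\in Y$, and let $u_y$ be the minimiser. Then, for all $v\in\Sm$ and $\tilde y\in Y$,
\[
\kappa\|v-u_y\|_Y^2\le(\E+\J)(v)-m_*,\qquad\|u_y-u_{\tilde y}\|_Y\le\|y-\tilde y\|_Y .
\]
\end{theorem}

\begin{proof}
(a) By Proposition \ref{stab}, any subsequence has a further subsequence converging to some $u$ in $C([0,T];H^{-1})$ and weakly in $X$. Let $\Eb(w)<\infty$ and $\|w-u\|_Y<\varrho$. The recovery sequence of $w$ converges in $Y$, so it is admissible in \eqref{locmin} for large $\ell$. Hence
\[
(\Eb+\J)(u)\le\liminf(\E_\ell+\J)(v_\ell)\le\limsup(\E_\ell+\J)(v_\ell)\le(\Eb+\J)(w).
\]
Since $\Eb+\J$ is convex, $u$ is a global minimiser, and $w=u$ gives the convergence of the values. Approximate global minimisers exist and have bounded loss by \eqref{approx}, so the minimum is attained. If $\J$ is strictly convex, two minimisers agree in $Y$. They are weakly continuous paths by Lemma \ref{dual}, so they coincide.

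(b) The first equality follows from $\Eb\le\E\le\E_\ell$ and (a). For the second we use the lopsided minimax theorem, \cite[Chapter 6, Section 2]{AE}. It allows us to exchange $\inf$ and $\sup$ for a function which is concave in the second variable, convex and lower semicontinuous in the first, and has compact sublevel sets for one value of the second. We apply it to $(Q_{z,a}+\J)(u)$, with the weak topology of $X$. The sublevel sets are compact for the pair \eqref{slater}, since then \eqref{quad} is coercive.

(c) By the convexity of $\Eb$, we have $(\Eb+\J)(w)\ge m_*+\kappa\|w-u_y\|_Y^2$ for all $w\in X$. This gives the first inequality. Take $w=u_{\tilde y}$, exchange $y$ and $\tilde y$, and add. The result is $\|u_y-u_{\tilde y}\|_Y^2\le(y-\tilde y,u_y-u_{\tilde y})_Y$.
\end{proof}

By (b), $m_*$ may be replaced in (c) by the infimum of the convex quadratic functional $Q_{z,a}+\J$, for any $(z,a)\in\mathcal A$. This is an a posteriori bound, and the error due to the replacement can be made arbitrarily small.

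For $\J=0$ we recover a known class. A weakly continuous path $u$ with $u(0)=u^0$ is a \emph{dissipative solution} of \eqref{euler} if there are positive semidefinite measures $R_t$ with
\[
\partial_tu+P\dv(u\otimes u+R)=f,\qquad\|u(t)\|^2+\tr R_t(\T)\le\|u^0\|^2+2\int_0^t\ip fu\dd t'\quad\text{for a.e. }t;
\]
compare \cite{BDS,ELW}.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $\inf\E_\ell\to0$, and the minimisers of $\Eb$ are the dissipative solutions.
\end{corollary}

\begin{proof}
The Fourier--Galerkin solutions $u_n$ are bounded in $X$. They satisfy $u_n(0)\to u^0$, $\ip{\LL u_n-f}{u_n}=0$ and $\int_0^T\ip{\LL u_n-f}z\dd t\to0$ for $z\in\Sm$. The identity \eqref{square} applies to them and gives $\limsup Q_{z,a}(u_n)\le0$. So $\Eb$ vanishes at any weak limit point. By Theorem \ref{main}(c), $\Eb(u)=0$ means that $u$ is a dissipative solution with equality in the energy relation. Equality can always be arranged by adding to $R_t$ a spatially constant multiple of $I$.
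\end{proof}

\subsection{Global optimality}

Let $f$ be smooth, $u\in\Sm$ and $g=\LL u-f$. Put
\[
\mu(t,a)=2\max_{x\in\T,\ |\omega|=1}\omega\cdot\nabla(g-au)(t,x)\,\omega .
\]
This function is continuous, Lipschitz in $a$, and nonnegative because $g-au$ is divergence free. Solve backwards in time
\begin{equation}\label{ric}
a'+a^2+\mu(t,a)=0,\qquad a(T)=0 .
\end{equation}
We say that $u$ \emph{passes the test} if the solution exists on $[0,T]$ and $a\le1$ there.

\begin{theorem}[A test for global optimality]\label{riccati}
Let $f$ be smooth and $u\in\Sm$.

{\rm(a)} $\Eb(u)=\E(u)$ if and only if $u$ passes the test.

{\rm(b)} Assume that $\J$ is also G\^ateaux differentiable and that $u$ is a critical point of $\E+\J$ on $\Sm$. If $u$ passes the test, it is a global minimiser of $\E+\J$. Otherwise it does not minimise $\E+\J$ on any neighbourhood in $Y$.
\end{theorem}

\begin{proof}
Suppose that $u$ passes the test, and let $z=g-au$. The pair $(z,a)$ satisfies \eqref{LMI}. It is $C^1$ in time, which suffices for \eqref{square} and \eqref{quad}. So $Q_{z,a}$ is a convex continuous minorant of $\E$, and $Q_{z,a}\le\Eb$ by Theorem \ref{main}(b). By \eqref{square}, $\E-Q_{z,a}$ vanishes at $u$ together with its derivative. Hence $\Eb(u)=\E(u)$. In case (b), $u$ is a critical point of the convex functional $Q_{z,a}+\J$. It minimises this functional on $\Sm$, and therefore it minimises $\E+\J$.

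Suppose that $u$ fails the test. Then the solution of \eqref{ric} exists on some $[t_0,T]$ with $t_0\ge0$ and $a(t_0)>1$. Given $\eta>0$, choose smooth positive semidefinite fields $\Sigma(t)$, piecewise constant in $t$, with $\int_\T\tr\Sigma=1$ and such that
\[
p=\int_\T\Sigma:\nabla u,\quad q=\int_\T\Sigma:\nabla g\qquad\text{satisfy}\qquad2(q-ap)\ge\mu(t,a)-\eta\quad\text{on }[t_0,T].
\]
It suffices to take $\omega\otimes\omega$ times a narrow bump near a point of maximum. On $[0,t_0)$ take $\Sigma=I/d$, so that $p=q=0$. Let $\lambda=1$ on $[0,t_0]$ and $\lambda'=(a-p)\lambda$ on $[t_0,T]$. Then $\lambda$ is bounded independently of $\eta$.

For $\varepsilon>0$ consider the relaxed flow with velocity $u$, amplitude $\varepsilon\lambda$ and stress $\varepsilon^2\lambda^2\Sigma$. Its controls are $g+\varepsilon^2\lambda^2P\dv\Sigma$ and $\varepsilon(\lambda'+p\lambda)$, and its cost is
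\[
\E(u)+\varepsilon^2\Big(1+\int_{t_0}^T(a^2-2q)\lambda^2\dd t\Big)+O(\varepsilon^4).
\]
By \eqref{ric}, $(a\lambda^2)'=(a^2-\mu-2ap)\lambda^2\ge(a^2-2q-\eta)\lambda^2$. So the coefficient of $\varepsilon^2$ is at most $1-a(t_0)+C\eta$, which is negative for small $\eta$. Theorem \ref{main}(c) gives $\Eb(u)<\E(u)$. A recovery sequence converges to $u$ in $Y$ and eventually has smaller values of $\E+\J$.
\end{proof}

\begin{remark}[Failure of lower semicontinuity]
Let $u^0=0$, $u=0$ and $f=c\sin(2\pi nx_2)\,\e_1$ with $c>0$. Then $\mu=2\pi nc$ and $a(t)=\sqrt\mu\,\tan(\sqrt\mu\,(T-t))$. However small $c$ and $T$ are, the test fails for large $n$, and $\E$ is then not weakly lower semicontinuous at $u$. In contrast to the linear problems of \cite{GGM}, the $\Gamma$-limit thus differs from the original loss even at smooth fields with arbitrarily small residual.
\end{remark}

\end{document}
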